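# The average cost of actively learning a linear separator

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number of labels needed to identify a random linear separator depends on the dimension, for large pools in general position. Fix $d\ge2$, take any $m$ points in general position in $\mathbf R^d$, and draw the target uniformly from their linearly separable labelings. We give a querying strategy which uses at most $d\log_2m+d(d-1)\ln m+o(\log m)$ labels in expectation. The first term is essentially the entropy of the target. The second cannot be reduced by more than a factor of two, and it arises only when samples from planar projections of the pool have many points in convex position. If the pool is drawn from any fixed density, the expected number of labels is just $(1+o(1))\,d\log_2m$.

## 1 Introduction

A pool-based active learner is handed $m$ unlabeled points and pays for each label it inspects. Suppose the points lie in $\mathbf R^d$ and are labeled by a linear separator. Then the set $\widehat H$ of possible labelings has size $O(m^d)$, so about $d\log_2m$ well-chosen queries might reveal everything.

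Dasgupta [9] showed that this fails in the worst case. If the pool lies on a circle, any one point can be the only positive, and finding it can take $m$ queries. He also noticed that on the same pool, a *uniformly random* member of $\widehat H$ costs only $O(\log m)$ labels. This led him to an average-case model, in which he proved that greedy querying is nearly optimal. But how large is the optimum? For general hypothesis classes he showed that it can be $\Omega(m)$. For linear separators he pointed to a resource which had not been used: $\widehat H$ is an arrangement of hyperplanes.

Here we use that structure to answer the question for large pools. Throughout, $d\ge2$ is fixed and the pool $X$ is in *general position*, meaning that no $d+1$ points lie on a hyperplane. Let $Q^*(X)$ be the least expected number of labels which identifies a uniformly random member of $\widehat H$.

### How far from binary search?

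Our main result pins down the gap between $Q^*$ and the entropy bound, on the hardest pools, to within a factor of two.

> Every pool in general position has $Q^*(X)\le d\log_2m+d(d-1)\ln m+o(\log m)$. Some have $Q^*(X)\ge d\log_2m+\frac12d(d-1)\ln m-o(\log m)$.

Thus the right order for large $m$ is $d^2\log m$, with absolute constants.

The extra term has a simple explanation. A typical hypothesis is pinned in place by $d$ pool points. Hold all but two of them fixed, and what remains is a learning problem in the plane, which may look like the circle. Each of the $\binom d2$ pairs can contribute in this way. We show that, to leading order, *nothing else* contributes. For sampled pools this gives an exact answer. Up to $o(\log m)$, the expected number of labels is:

| | |
|---|---|
| pool drawn from any fixed density: | $d\log_2m$ |
| hardest pool in general position: | $d\log_2m+\theta\,d(d-1)\ln m$, with $\frac12\le\theta\le1$ |

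The density need not be smooth, bounded or log-concave. The $o(\log m)$ terms depend on $d$, and in the first row on the density. We do not obtain a bound polynomial in $d$ for small pools.

### Relation to earlier bounds

An average-case bound of $O(d\log m)$ has been claimed before [13, 14]. Bodini [4] showed that the underlying argument is incorrect, and found the true behavior of the algorithm of [13] on certain random ranking problems. Our upper bound holds for every pool in general position, and our lower bound for every strategy. Section 6 has more details.

## 2 Preliminaries

Constants hidden by $O(\cdot)$ depend only on $d$, unless a subscript says otherwise.

A separator is a nonzero vector $w=(w_0,\dots,w_d)$. We regard a point $x$ as the linear functional $x(w)=w_0+\sum_iw_ix_i$. Functionals on a space of dimension $a+1$ are in general position if any $a+1$ or fewer are linearly independent. This property is preserved if we restrict to the subspace where some of them vanish, and discard those.

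A *cell* of a set $S$ of functionals is a nonempty open cone on which each member of $S$ has a prescribed sign. Thus $\widehat H$ is the set of cells of $X$, and $|\widehat H|=2\sum_{i\le d}\binom{m-1}i$ by [8]. Faces of a cell $C$ are faces of its closure, and $|C|$ is their number. We name a facet by the functional which defines it. A functional $h$ *cuts* $C$ if it vanishes somewhere in $C$. This happens exactly when the labels defining $C$ leave the label of $h$ undetermined.

Any $a$ members $B\subseteq S$ vanish on two opposite rays, called *vertices* of $S$. If $v$ is one of these and $R$ is disjoint from $B$, then $V(v,R)$ denotes the cell of $R$ containing $v$.

We use four published results. In the first three, $C$ ranges over the cells of $n$ functionals in general position on a space of dimension $a+1$, with $2\le a\le d$.

- **(F1)** *Zone theorem* [10]. The cells cut by any one nonzero functional have $\sum|C|=O(n^{a-1})$.
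- **(F2)** [1]. Over all cells, $\sum|C|^2=O(n^a\log^{\lfloor a/2\rfloor-1}n)$.
- **(F3)** [6]. For $a=2$, any $k$ cells have $O(k^{2/3}n^{2/3}+n)$ facets in total. Hence $O(n^2/e^3+n/e)$ cells have at least $e$ facets.
- **(F4)** *Partition theorem* [15]. For $2\le s<m$, any $m$ points in $\mathbf R^d$ can be divided into classes with sizes in $[s,2s)$, each inside a relatively open, possibly unbounded simplex, so that every hyperplane crosses (meets without containing) $O((m/s)^{1-1/d})$ of the simplices.

Facts (F1)–(F3) are usually stated for affine arrangements. To pass to that setting, set one of the functionals to $\pm1$. This loses at most half the nonzero faces of each cell.

Apply (F1) to each functional, against the arrangement of the others. This shows that $\sum_C|C|\cdot\#\text{facets}(C)=O(n^a)$, and therefore

$$\text{the cells with more than }\lambda\text{ facets have }\textstyle\sum|C|=O(n^a/\lambda).\tag{1}$$

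A random hypothesis is essentially a random vertex.

**Lemma 1** *There is an injective map from vertices of $X$ to cells of $X$, under which each vertex is an extreme ray of its image. It misses an $O(1/m)$ fraction of $\widehat H$.*

*Proof.* Pick generic functionals $y_0,y_1$. Send a vertex $v$ with $y_0(v)>0$ to the cell $C$ whose slice $\{y_0=1\}$ has $v$ as its $y_1$-lowest point, and send $-v$ to $-C$. If a cell were used twice, the slices of both $C$ and $-C$ would have lowest points. Then $C$ would contain some $w$ with $y_0(w)=0$, and we would have both $y_1(w)>0$ and $y_1(-w)>0$. So the image has size $2\binom md=(1-O(1/m))|\widehat H|$. ∎

No target costs more than $m$ labels, so the missed cells add $O(1)$ to any expectation. For upper bounds we may therefore assume that the target is the cell assigned to a uniformly random vertex $v$. We write $B$ for the $d$ points defining $v$, in random order.

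**Lemma 2** *Let a functional $h$ and a finite family be jointly in general position on a space of dimension $a+1$. Draw disjoint random sets $B,R$ of sizes $a,t$ from the family, and let $v$ be a vertex defined by $B$. Then $h$ cuts $V(v,R)$ with probability $O(1/t)$, and $V(v,R)$ has $O(1)$ facets in expectation. The first bound also holds if the family is divided into $a$ classes, and $B$ and $R$ take one and $t/a$ random members from each.*

*Proof.* The members of $B$ divide $V(v,R)$ into cells of $B\cup R$, all of which have $v$ as an extreme ray. If $h$ cuts $V(v,R)$, it cuts one of these. Condition on $B\cup R$. By (F1), this happens for $O(t^{a-1})$ of the $\Omega(t^a)$ equally likely choices of $B$. To count facets, let each member of $R$ in turn play the part of $h$. ∎

## 3 First, the bad news

The circle has a natural analogue in $\mathbf R^d$.

**Claim 3** *For the pool $X=\{(j,j^2,\dots,j^d):1\le j\le m\}$,*
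$$Q^*(X)\ge d\log_2m+\tfrac12d(d-1)\ln m-o(\log m).$$

*Proof.* The hypotheses are the sign sequences of length $m$ with at most $d$ changes. Let $\lambda=\lfloor m/\ln m\rfloor$. A *base* is a sequence with exactly $d-2$ changes whose runs are all longer than $\lambda$. There are $(2-o(1))m^{d-2}/(d-2)!$ bases. A *variant* of a base is obtained by flipping an interval of at most $\lambda$ points, all further than $\lambda+1$ from the changes and the ends. A variant has only one run of length at most $\lambda$, so it determines its base.

Fix a query tree, a base, and an integer $q$ between $\ln^2m$ and $m/\ln m$. Delete the points queried in the first $q$ steps when the base is the target. Also delete the points too close to a change or an end. The remaining $(1-o(1))m$ points can be divided into at most $(1+o(1))q$ intervals of length at most $\lambda$. By Cauchy–Schwarz these contain at least $(1-o(1))m^2/(2q)$ subintervals. Each gives a variant which the first $q$ queries do not distinguish from the base.

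Since $|\widehat H|=(2+o(1))m^d/d!$, it follows that
$$\Pr(\text{more than }q\text{ labels are needed})\ge(1-o(1))\frac{d(d-1)}{2q},$$
uniformly over this range of $q$. Summing gives the second term of the claim. For $q<\ln^2m$ the same probability is at least $1-2^q/|\widehat H|$, and these values of $q$ contribute $\log_2|\widehat H|-O(1)$ more. ∎

The excess comes from rare targets: a cost exceeding $q$ is incurred with probability of order $d^2/q$. A matching upper bound must therefore count rare events with the correct constant.

## 4 Main result

We first measure how much a pool resembles the circle. Choose disjoint random subsets of $X$ of sizes $d-2$ and $s$. Restrict the second to the three-dimensional space on which the first vanishes; this amounts to projecting it into a plane. Call a cell of the resulting arrangement *big* if it has at least $s/\gamma$ facets. Let $\kappa_s(\gamma)$ be the probability that there is a big cell.

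**Theorem 4** *For every $d\ge2$ and $\epsilon>0$ there are constants $\gamma$ and $c$ such that every pool $X$ of $m$ points in general position in $\mathbf R^d$ satisfies*
$$Q^*(X)\le(1+\epsilon)\,d\log_2m+d(d-1)\sum_{s=1}^{m-d}\frac{\kappa_s(\gamma)}s+c.$$

Since $\kappa_s\le1$, we get the bound promised in the introduction.

**Corollary 5** *For fixed $d$, uniformly over pools in general position, $Q^*(X)\le d\log_2m+d(d-1)\ln m+o(\log m)$.*

Big cells are unlikely in samples from a density. The appendix uses this to prove the following.

**Corollary 6** *If $X$ consists of $m$ independent draws from any fixed density on $\mathbf R^d$, then $\mathbf E\,Q^*(X)=(1+o(1))\,d\log_2m$.*

The strategy has integer parameters $M,k,K,t_0$. Each is chosen large in terms of $d$, $\epsilon$ and the preceding ones. Put $T=K^k$, and assume that $m$ is larger still.

Apply (F4) with $s=\lfloor m/K\rfloor$. This divides the pool into at most $2K$ *classes*. The *weight* of a class is the fraction of the pool it contains, and lies between $1/(2K)$ and $2/K$. By general position the simplices are full-dimensional. Shrinking and truncating them, we enclose each class in a compact full-dimensional polytope with $O(1)$ corners, such that

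$$\text{every hyperplane meets polytopes of total weight at most }\eta=O(K^{-1/d}).\tag{2}$$

Let $\tau$ list the classes of the $d$ points of $B$. Put the pool in random order, and let $Y_t$ consist of this order and the first $t$ labels.

> **Sweep.** Go through the pool in order, querying a point only if the labels obtained so far do not determine it. Whenever exactly $t$ points have been passed, where $t$ is a power of $T$ in $[t_0,m/t_0]$, draw $\tau'$ from the conditional distribution of $\tau$ given $Y_t$ and run Search$(\tau',t)$.

> **Search$(\tau',t)$.** Let $S(n)$ consist of the first $n$ points of each class in $\tau'$. Let $n_0=\lfloor t/(4K)\rfloor$, and let $n_1$ be the least number $n_0M^j$ which is at least $KTt$. Quit unless the classes are distinct, and each has at least $n_0$ points among the first $t$ and at least $n_1$ among the first $T^2t$. Then, for $n=n_0,n_0M,\dots,n_1/M$:
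> 1. Let $U$ be the target's cell of $S(n)$. Let $D_i$ be the points of $S(Mn)$ in the $i$th class which cut $U$.
> 2. Quit unless, for each $i$, $|D_i|\le K$ and the sets $\{w\in U:x(w)>0\}$, $x\in D_i$, are nested.
> 3. Label each $D_i$ by binary search. This determines all the labels of $S(Mn)$.

The sweep always identifies the target. (For the cells missed by Lemma 1, skip any search whose conditional distribution is undefined.) Fixing the random choices suitably gives a deterministic query tree which is at least as good.

## 5 Analysis of the strategy

### 5.1 Overview

Say that a search *succeeds* if it finishes and none of the first $Tt$ points cuts the target's cell of $S(n_1)$. After a success, the sweep asks nothing between positions $t$ and $Tt$.

The proof has three parts.

- If the learner knew $\tau$, searches would be cheap and would usually succeed. Near the target, the $d$ classes behave like $d$ families of parallel hyperplanes.
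- A guess $\tau'$ is nearly as good. The entropy of $\tau$ does not grow with $m$, so the labels can change the learner's beliefs about it at only a few scales.
- Failures must be paid for. Those which occur in cells with boundedly many facets are cheap. Cells with many facets cannot be dismissed as rare, because their cost is in proportion to their rarity. We count them by reducing to the plane.

### 5.2 Searching with the right classes

Fix a list of $d$ distinct classes. Call $w$ *transversal* if it vanishes somewhere on each of their polytopes. Let $y$ be the origin of $\mathbf R^d$. The list is *sound* if $y(w)\ne0$ for every nonzero transversal $w$.

**Lemma 7** *With probability $1-O(\eta)$, the classes in $\tau$ are distinct and the list is sound.*

*Proof.* A repetition has probability $O(1/K)$. Any particular list has probability at most twice the product of its weights.

Suppose a list is not sound. The corners of its polytopes define an arrangement in the $d$-dimensional space $\{y=0\}$, and have no common nonzero root there. The transversals form a closed union of faces of this arrangement. So some transversal lies on a ray determined by $y$ and $d-1$ corners. At least one class supplies none of these corners. Given the other classes there are $O(1)$ candidate rays, and by (2) each vanishes on polytopes of total weight at most $\eta$. ∎

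Now consider sets of points from the listed classes. A cell is *mixed* if it uses both labels in every class. A vertex is *colorful* if it is defined by one point from each class.

**Lemma 8** *Suppose the list is sound, $S\subseteq S'$, and $U$ is a mixed cell of $S$. If every vertex of $S'$ in the closure of $U$ is colorful, then within each class the sets $\{w\in U:x(w)>0\}$, $x\in S'$, are nested.*

*Proof.* Let $U'\subseteq U$ be a cell of any set between $S$ and $S'$. We first show that no two facets of $U'$ share both a class and a label.

Since $U'$ is mixed, every vector in its closure is transversal. By soundness, the closure is a cone over a bounded simple $d$-polytope, lying in $\{y=1\}$ or $\{y=-1\}$. The *type* of a vertex of this polytope is the list of labels of its $d$ defining points.

Suppose $w,w'$ have the same type. Let $b,b'$ be their defining points in some class, with common label $\sigma=\pm1$. Then
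$$\sigma b(w'-w)\ \ge\ 0\ \ge\ \sigma b'(w'-w),$$
so $w'-w$ vanishes somewhere between $b$ and $b'$. This holds in every class, and $y(w'-w)=0$. By soundness, $w=w'$.

Moving along an edge replaces one defining point by another from the same class, and so flips exactly that coordinate of the type. A facet of class $i$ and label $\sigma$ therefore contains vertices of all $2^{d-1}$ types whose $i$th coordinate is $\sigma$. There is no room for a second such facet.

Now suppose $b,b'\in S'$ belong to one class and violate nesting. Then $U$ contains a segment along which their signs change from $(+,-)$ to $(-,+)$. They have no common zero in $U$, since otherwise the closure of $U$ would contain a vertex defined by both. So the segment passes through a cell of $S\cup\{b,b'\}$ in which both are facets with the same label, a contradiction. ∎

In the next lemma, a search is charged for every label consulted in Step 3, even one which is already known.

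**Lemma 9** *Let $\epsilon,\delta>0$. For suitable parameters and every $t\in[t_0,m/t_0]$, Search$(\tau,t)$ costs at most $(1+\epsilon)\,d\log_2T$ in expectation, and succeeds with probability at least $1-\delta$.*

*Proof.* With probability tending to one as $t_0\to\infty$, the initial counting conditions hold and $B$ avoids the first $T^2t$ points. The cost of a search is bounded independently of $t_0$. We may therefore analyze an idealized search, which skips the points of $B$ in forming $S(n)$, omits the counting conditions, and is given the labels of $S(n_0)$. Then $U=V(v,S(n))$. The number of rounds is
$$r\le1+\log_M(8K^2T)=O_k(\log K).$$

*Cost.* By Lemma 2, $\mathbf E|D_i|=O(M)$. By concavity of the logarithm, a round costs at most $d(\log_2M+O(1))$ in expectation. For large $M,k,K$ the total is at most $(1+\epsilon/2)\,d\log_2T$.

*Quitting.* Given a sound list, Lemma 8 leaves three ways for a round to fail.

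First, some $|D_i|$ may exceed $K$. This has probability $O(M/K)$.

Second, $U$ may not be mixed in some class. Fix the members of $B$ from the other classes; they vanish on a plane. Also fix the set of $n+1$ points of $S(n)\cup B$ in this class. Then $v$ or $-v$ must be one of the at most two extreme rays of the planar cone on which all these points are nonnegative. This has probability at most $2/(n+1)$.

Third, $U$ may be mixed while its closure contains a vertex of $S(Mn)$ which is not colorful. Call a vertex of $S(Mn)\cup B$ *stray* if it vanishes somewhere on the polytope of a listed class which supplies none of its defining points. The offending vertex is transversal, so it is stray. By (2), summing over the unused class as in Lemma 7, the expected number of stray vertices is $O(\eta(Mn)^d)$.

Condition on $\tau$ and on the sets $S(n)\cup B$ and $S(Mn)\cup B$. There are $(n+1)^d$ equally likely choices of $B$. If the closure of $U$ contains a stray vertex, then $v$ is an extreme ray of a cell of $S(n)\cup B$ whose closure contains one. Each stray vertex touches at most $2^d$ cells. A cell with at most $\lambda$ facets has at most $\lambda^d$ extreme rays, and (1) handles the other cells. Taking $\lambda=\eta^{-1/(d+1)}$, the third kind of failure has probability
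$$O(\lambda^d\eta M^d+1/\lambda)=O(M^d\eta^{1/(d+1)}).$$

*The final cell.* Among the first $Tt$ points, those in the listed classes belong to $S(n_1)$. Given $\tau$, the order of the points outside these classes is independent of $v$ and $S(n_1)$. By Lemma 2, one of the first $Tt$ of them cuts the final cell with probability $O(Tt/n_1)=O(1/K)$.

Altogether the probability of failure is
$$O\Big(\eta+1/K+r\big(M/K+1/n_0+M^d\eta^{1/(d+1)}\big)\Big),$$
which is below $\delta/2$ once $K$, and then $t_0$, are large. ∎

### 5.3 Cells with many facets

The first step shows that if $h$ cuts the cell around $v$, then it usually cuts a somewhat larger cell within one of the hyperplanes through $v$.

**Lemma 10** *In the setting of Lemma 2, with $B,R$ uniformly random, let $a\ge3$. Let $R'$ be a random $s$-subset of $R$, where $a+1\le s\le t/2$. The probability that $h$ cuts $V(v,R)$, while no $b\in B$ has a common zero with $h$ in $V(v,R')$, is $O(s/t^2)$.*

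*Proof.* Condition on $R'$ and on $G=B\cup(R\setminus R')$. For each cell $W$ of $R'$ cut by $h$, let $F=W\cap\{h=0\}$. Each member of $G$ with no zero in $F$ defines a closed halfspace containing $F$. Let $\Omega_W$ be the intersection of these halfspaces with the closure of $W$. It is a cone over a simple $a$-polytope.

If the event occurs with $W=V(v,R')$, then $v$ is an extreme ray of $\Omega_W$. Indeed, every member of $B$ supplies one of the halfspaces, and $v$ satisfies the remaining constraints strictly, since it shares a cell of $R$ with a point of $F$.

Order the polytope by a generic linear function. As $a\ge3$, two edges at $v$ go up or two go down. So $v$ is the bottom or top of a two-dimensional face. This face is determined by $W$ and an $(a-2)$-subset $D\subseteq G$ which has a common zero in $W$. The number of bad choices of $B$ is thus at most twice the number of such pairs $(W,D)$.

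For each pair, choose an extreme ray of the section of $W$ on which $D$ vanishes. It is a vertex defined by $D$ and a pair $E\subseteq R'$, and each $(D,E)$ is chosen at most eight times. The cell of $R'\setminus E$ around this vertex contains $W$, so $h$ cuts it. By Lemma 2, the expected number of pairs is $O(t^{a-2}s^2/s)$. Now divide by the $\Omega(t^a)$ choices of $B$. ∎

Repeating this step takes us to the plane, but thins the sample by a large factor depending on $d$. The next lemma recovers that factor by returning to the full sample for the final count.

**Lemma 11** *For every $\epsilon>0$ there are $A,\gamma,\Gamma,t_1$ such that the following holds for $t_1\le t<m-d$. Let $B,R,\{h\}$ be disjoint random subsets of $X$ of sizes $d,t,1$. The probability that $V(v,R\cup\{h\})$ has more than $\Gamma$ facets, one of them $h$, is at most*
$$\frac{d(d-1)\,\kappa_{\lfloor t/A\rfloor}(\gamma)+\epsilon}t.$$

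*Proof.* The event implies that $h$ cuts $V(v,R)$. For $J\subseteq B$, let $L_J$ be the subspace on which $B\setminus J$ vanishes. Choose random sets
$$R=R_d\supseteq R_{d-1}\supseteq\dots\supseteq R_1=R',\qquad|R_{a-1}|=\lfloor|R_a|/A_a\rfloor,$$
where $A_d,\dots,A_2$ are large integers. Put $A=A_d\cdots A_2$ and $s=|R'|=\lfloor t/A\rfloor$.

For $a=d,\dots,3$, apply Lemma 10 inside each $L_J$ with $|J|=a$, using $R_a$ and $R_{a-1}$. The exceptional probability at level $a$ is $O(A_d\cdots A_{a+1}/(A_at))$. Choose each $A_a$ large in terms of its predecessors. Then, outside an event of probability $\epsilon/(2t)$, there is a pair $J=\{b_1,b_2\}\subseteq B$ such that $h$ cuts
$$P=W\cap L_J,\qquad\text{where }W=V(v,R').$$

Fix one of the $\binom d2$ positions of $J$. Some cell $C\subseteq P$ of $R'\cup J\cup\{h\}$ in $L_J$ has $v$ as an extreme ray and $h$ as a facet. Let $e$ be its number of facets. There are three cases.

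*Case one: $e\le\gamma$.* Condition on $v$ and on the sets $R'\cup\{h\}$ and $R\cup\{h\}$. Four cells meet at $v$, so at most $4\gamma$ of the $s+1$ choices of $h$ qualify. By Lemma 2, $V(v,R\cup\{h\})$ has more than $\Gamma$ facets with probability $O(1/\Gamma)$. This case contributes $O(\gamma/(\Gamma s))$.

*Case two: $\gamma<e<2s/\gamma$.* Condition on $L_J$ and the set $R'\cup J\cup\{h\}$. A cell with $e$ facets accounts for at most $e^2$ choices of $(J,h)$. Summing (F3) over dyadic ranges of $e$ gives $O(s^2/\gamma)$ choices out of $\Omega(s^3)$. This case contributes $O(1/(\gamma s))$.

*Case three: $e\ge2s/\gamma$.* Now $P$ has at least $e-3$ facets, so it is big. Let $F=W\cap\{h=0\}$. We treat separately the possibilities that $b_1$ or $b_2$ has a zero in $F$, and that neither does.

(a) *Suppose $b_1$ has a zero in $F$*; the case of $b_2$ is the same. Let $Z$ be the number of big cells of $R'$ in $L_J$ whose surrounding cell of $R'$ in $\mathbf R^{d+1}$ contains a common zero of $b_1$ and $h$. To bound $\mathbf EZ$, condition on $S=R'\cup(B\setminus J)\cup\{b_1,h\}$.

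A cell counted by $Z$ is divided by $b_1,h$ into at most four pieces. One piece $P'$ has at least $s/(4\gamma)$ facets. Choose the common zero $u$ so that no other member of $S$ vanishes there. Take the cell $C'$ of $S$ next to $u$ which agrees with $P'$ on $b_1$ and $h$. It has $P'$ as a face, and also a face defined by $b_1,h$.

Each extreme ray of $C'$ lies in $\binom d2$ three-dimensional faces, so $C'$ has $O(\gamma|C'|/s)$ faces as large as $P'$. The two faces determine $B\setminus J$ and $\{b_1,h\}$, for which there are $\Omega(s^d)$ choices in $S$. By (F2),
$$\mathbf EZ=O\Big(\frac\gamma{s^{d+1}}\sum_{C'}|C'|^2\Big)=O\Big(\frac{\gamma\log^ds}s\Big).$$

Now consider the plane on which $B\setminus\{b_2\}$ vanishes. The other pool points define lines in it, in cyclic order. Except with probability $O(s^{-2})$, at most $4m(\ln s)/s$ of them lie between any two consecutive members of $R'$. In that event a random $b_2$ places $v$ in any given cell of $R'$ with probability $O((\log s)/s)$. So (a) contributes $O(\gamma s^{-2}\log^{d+1}s)=o(1/t)$.

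(b) *Suppose neither $b_1$ nor $b_2$ has a zero in $F$.* Condition on $B\setminus J$, $R'$, $h$, and $G=J\cup(R\setminus R')$. For each big cell $P$ whose surrounding cell $W$ is cut by $h$, define $\Omega_W$ as in Lemma 10, and let $\Omega_P=\Omega_W\cap L_J$. Since $h$ cuts $V(v,R)$, the reasoning there shows that $b_1,b_2$ are adjacent facets of $\Omega_P$. Keep one cone from each opposite pair $\pm\Omega_P$, and discard those with empty interior in $L_J$. By (F3), the number $p$ which remain is $O_\gamma(1)$.

Two of these cones share at most four facets from $G$. To see this, let $\Omega,\Omega'$ be their interiors. Some $x\in R'$ is positive on one and negative on the other, so $(\Omega+\Omega')\cap\{x=0\}$ is a nonempty planar convex cone. A shared facet which has the same sign on $\Omega$ and $\Omega'$ has no zero in this planar cone, but does vanish at a nonzero point of its closure. It therefore contains one of its at most two boundary rays. By general position there are at most two such facets. Replacing $\Omega'$ by $-\Omega'$ accounts for two more.

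The cones thus have at most $|G|+4\binom p2$ facets from $G$ in total, and no more adjacent pairs of them. There are no cones at all unless $R'$ has a big cell in $L_J$. Since $|G|=t-s+2$, (b) contributes at most
$$\kappa_s(\gamma)\,\frac{|G|+2p^2}{\binom{|G|}2}=\kappa_s(\gamma)\,\frac{2+O(1/A)+o(1)}t.$$

Sum over the $\binom d2$ positions of $J$, and choose $A_2,\gamma,\Gamma,t_1$ large, in that order. ∎

### 5.4 Proof of the theorem

Take $A,\gamma,\Gamma$ from Lemma 11. Take the parameters of the strategy from Lemma 9, with $\delta=(\epsilon/\Gamma)^2$. There are at most $N=\log_Tm$ searches.

*The price of guessing.* For a search at time $t$, let $\Delta_t$ be the total variation distance between $(\tau',Y_{T^2t})$ and $(\tau,Y_{T^2t})$. Given $Y_t$, the guess $\tau'$ is an independent copy of $\tau$. Pinsker's inequality therefore gives
$$2\Delta_t^2\le\mathbf H(\tau\mid Y_t)-\mathbf H(\tau\mid Y_{T^2t}).$$
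These differences telescope to at most $2\mathbf H(\tau)\le2d\ln(2K)$. Hence $\sum\Delta_t=O_\epsilon(N^{1/2})$ and $\sum\sqrt{\Delta_t}=O_\epsilon(N^{3/4})$.

The cost and success of a search are determined by $(\tau',Y_{T^2t})$, and its cost is $O_\epsilon(1)$. By Lemma 9, the search at time $t$ fails with probability at most $\delta+\Delta_t$. The searches together have expected cost at most
$$(1+\epsilon)\,d\log_2m+O_\epsilon(N^{1/2}).$$

*The sweep.* The points of $B$ account for at most $d$ queries. List the others in order as $z_1,z_2,\dots$, and let $V_i=V(v,\{z_1,\dots,z_i\})$. The sweep queries $z_i$ only if it is a facet of $V_i$. Call such an index *ordinary* if $V_i$ has at most $\Gamma$ facets, and *crowded* otherwise. By Lemma 11, the expected number of crowded indices is at most
$$d(d-1)\sum_s\frac{\kappa_s(\gamma)}s+\epsilon\ln m+O_\epsilon(1).$$

Given $v$ and $z_{i+1},z_{i+2},\dots$, the point $z_i$ is uniform among the first $i$. So $i$ is ordinary with conditional probability at most $\Gamma/i$, whatever happens at larger indices. In particular, the positions not in any block $(t,Tt]$ following a search contain $O_\epsilon(1)$ ordinary indices in expectation.

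Let $Z_t$ be the number of ordinary indices in $(t-d,Tt]$. The same conditional bound gives $\mathbf EZ_t^2\le\mu^2+\mu$, where $\mu=2\Gamma\ln T$. The sweep makes queries in the block $(t,Tt]$ only if the search has failed. By Cauchy–Schwarz, the expected number of ordinary ones is at most
$$3\Gamma\ln T\,\sqrt{\delta+\Delta_t}.$$
Over all blocks this is at most $3\epsilon\ln m+O_\epsilon(N^{3/4})$.

Finally, $O_\epsilon(N^{3/4})\le\epsilon\ln m+O_\epsilon(1)$. Adding up and rescaling $\epsilon$ proves Theorem 4. ∎

## 6 Related work

### Greedy search

The model is Dasgupta's [9], as is the $O(\log m)$ bound for the circle. His main theorem says that greedy querying costs at most $4Q^*\ln|\widehat H|$. Together with Corollary 5, this gives the greedy rule a bound of order $d^3\log^2m$, with an absolute constant, on all sufficiently large pools in general position.

### Random targets

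Freund, Seung, Shamir and Tishby [11] obtained exponential savings when the data and the target are uniform on the sphere. Jamieson and Nowak [13] stated an $O(d\log m)$ bound for a random cell of an arrangement of bisectors, and Kumar, Singla, Yue and Chen [14] stated one for arrangements in general position. Both assume that a uniform cell of the whole arrangement induces a uniform cell of a sample. Bodini [4] refuted this step. He showed that the algorithm of [13] has a leading coefficient of order $d^{3/2}$ on random spherical configurations. His analysis also replaces a random cell by a vertex.

Ben-Eliezer, Hopkins, Yang and Yu [3] studied univariate polynomials with uniformly random roots, which is essentially the example of Section 3. Their bounds are $\Omega(d\log m)$ and $O(d^2\log d\log m)$. If the learner may query points outside the pool, then nearly $d\log m$ queries suffice for every target [12].

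### Techniques

Without its searches, the sweep is the rule of Cohn, Atlas and Ladner [7]. Paying for posterior guesses out of an entropy budget is familiar from the analysis of Thompson sampling [16]. The uniqueness argument in Lemma 8 is of the kind used for well-separated convex sets [2]. Lemma 10 borrows Seidel's device of charging a vertex to a face of which it is the top or bottom [18]. The count of shared facets in Lemma 11 follows Canham [5], and the treatment of ordinary indices is backwards analysis [17].

## 7 Open directions

Our additive constant depends on $d$ in a way we have not tried to control. Is $Q^*(X)$ at most a polynomial in $d$ times $\log m$, for all $m$? Our strategy also computes a posterior by enumeration, which takes time $m^{O(d)}$. It would be interesting to know whether the sweep alone, or the greedy rule, achieves order $d^2\log m$.

General position can be relaxed a little. If a pool has at least $\rho$ times the maximum number of labelings, then perturbing it shows that Corollary 5 holds with an extra factor $1/\rho$. Pools with far fewer labelings are not covered. Nor do we know the exact value of $\theta$.

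## 8 Appendix on sampled pools

We prove Corollary 6. The pool is almost surely in general position, so $Q^*(X)\ge\log_2|\widehat H|=d\log_2m-O(1)$. The expectation of $\kappa_s(\gamma)$ over the pool does not depend on $m$. By Theorem 4, it is enough to show that it tends to zero as $s\to\infty$, for each fixed $\gamma$.

Condition on the $d-2$ points which define the projection, and let $u_0,u_1,u_2$ be a basis of the space where they vanish. The map
$$x\mapsto\Big(\frac{x(u_1)}{x(u_0)},\frac{x(u_2)}{x(u_0)}\Big)$$
is induced by a surjective linear map $\mathbf R^{d+1}\to\mathbf R^3$, so it carries our density to a density on the plane.

Suppose a cell has at least $s/\gamma$ facets. Multiply each by its label. None of the resulting functionals is a nonnegative combination of the others, and at least half have the same sign at $u_0$. The images of those points are in convex position. So at least $s/(2\gamma)$ of $s$ independent points in the plane lie on the boundary of a convex set.

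Fix $\alpha<1/(6\gamma)$. Choose a square holding all but $\alpha$ of the mass, and divide it into an $n\times n$ grid. The boundary of any convex set meets $O(n)$ grid squares. Their total area tends to zero as $n$ grows, so by absolute continuity we can fix $n$ for which their mass is always at most $\alpha$. Apply the law of large numbers to the finitely many grid squares. With probability tending to one, no convex boundary contains more than $3\alpha s<s/(2\gamma)$ sample points. Hence $\mathbf E\,\kappa_s(\gamma)\to0$. ∎
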